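\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Approximating nonlinear constraints by optimal transportation]
{Sharp local bounds for approximating nonlinear constraints by optimal
transportation, and applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how well optimal transportation can imitate the mappings generated
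by a smooth nondegenerate constraint $u(x)+\varphi(x,y,v(y))\le0$ in dimension
$n\ge2$. Take balls of small radius $\delta$, and heights in a small fixed
interval on which a curvature tensor of $\varphi$ vanishes to finite order
$k\ge0$ at the centres. Then the least possible error, in the worst case over
bounded densities, is of exact order $\delta^{k+3}$. The lower bound holds for
every bounded lower semicontinuous cost, and for every other rule for choosing
plans that is stable under restriction and replacement. Under global hypotheses
on $\varphi$, we deduce that some functional linear in the densities has
exactly the solutions as its maximisers, for all bounded densities, if and only
if the constraint is that of optimal transportation after a change of heights.
For near field reflectors the order is $\delta^3$ in general position and
$\delta^5$ on the axis of a flat screen.
\end{abstract}

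\maketitle

\section{Introduction}\label{s1}

In this paper, we measure the distance between optimal transportation and the
nonlinear problems with potentials studied by Liu \cite{L}. Throughout,
$n\ge2$, the domains $U,V\subset\R^n$ are bounded, and the constraint is
\begin{equation}\label{con}
 u(x)+\varphi(x,y,v(y))\le0 .
\end{equation}
The function $\varphi=\varphi(x,y,s)$ is $C^\infty$ and satisfies
\begin{equation}\label{nd}
 \varphi_s>0,\qquad \det E\ne0,\qquad
 E:=\varphi_{xy}-\frac{\varphi_{xs}\otimes\varphi_y}{\varphi_s}
   =\varphi_s\,D_x\Big(\frac{\varphi_y}{\varphi_s}\Big).
\end{equation}
Equality in \eqref{con} defines a mapping $y=T_u(x)$, and one seeks $u$ such
that $T_u$ carries a given density $f$ to a given density $g$. This is the
second boundary value problem for a generated Jacobian equation \cite{T}. It is
optimal transportation when $\varphi=s-c(x,y)$, and it includes the near field
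reflector and refractor problems.

We call $s$ the \emph{height}. The mappings $T_u$ are unaffected by a
\emph{change of heights}
\begin{equation}\label{gauge}
 \hat\varphi(x,y,s)=\alpha\big(x,\varphi(x,y,\beta(y,s))\big),
\end{equation}
where $\alpha(x,t)$ and $\beta(y,s)$ are smooth and $\alpha_t,\beta_s>0$. Write
$M^\circ=M-\frac1n(\operatorname{tr}M)I$ for a matrix $M$, and define the
\emph{curvature} of the constraint by
\begin{equation}\label{curv}
 \cR:=(E^{-1}E_s)^\circ .
\end{equation}
For $n=2$ this tensor is due to Mingazov \cite{M}, whose work is discussed
below.

\begin{definition}
The constraint has \emph{type} $k\in\{0,1,2,\dots\}$ at $(x_0,y_0,s_0)$ if all
$(x,y)$-derivatives of $\cR$ of order less than $k$ vanish at $(x_0,y_0,s)$ for
every $s$ near $s_0$, while some $(x,y)$-derivative of order $k$ is nonzero at
$(x_0,y_0,s_0)$.
\end{definition}

Thus type $0$ means $\cR(x_0,y_0,s_0)\ne0$. For small $\delta,\tau>0$, let
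$\cP_{\delta,\tau}$ be the set of \emph{potentials}
\begin{equation}\label{pot}
 u(x)=-\max_{(y,s)\in Z}\varphi(x,y,s),\qquad x\in \overline B_\delta(x_0),
\end{equation}
where $Z\subset\overline B_{2\delta}(y_0)\times[s_0-\tau,s_0+\tau]$ is compact
and nonempty. For almost every $x$ the maximum is attained at a single point
(Lemma \ref{basic}), and $T_u(x)$ is its first component.

By a \emph{plan} we mean a nonzero finite measure $\pi$ on
$B_\delta(x_0)\times B_\delta(y_0)$ whose marginals have bounded densities. Its
mass is denoted by $|\pi|$. Densities are always allowed to vanish.

\begin{definition}
A class $\cO$ of plans is \emph{hereditary} if it has the following properties.
\begin{itemize}
\item[($O_1$)] Any two bounded densities of equal positive mass are the
marginals of a member of $\cO$.
\item[($O_2$)] If $\pi\in\cO$ and $\pi'$ is a plan with $\pi'\le C\pi$ for some
constant $C$, then $\pi'\in\cO$.
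\item[($O_3$)] If $\pi\in\cO$, $0\le\pi'\le\pi$, and $\pi''\in\cO$ has the same
marginals as $\pi'$, then $\pi-\pi'+\pi''\in\cO$.
\end{itemize}
\end{definition}

The optimal plans of any bounded lower semicontinuous cost form a hereditary
class. Indeed, ($O_1$) and ($O_2$) are the existence and restriction theorems
\cite[Theorems 4.1, 4.6]{V}, and the replacement in ($O_3$) does not increase
the cost. Our main theorem gives matching bounds for the error of such a class.

\begin{theorem}\label{t1}
Let $n\ge2$, and let $\varphi$ be smooth and satisfy \eqref{nd} near a point
$(x_0,y_0,s_0)$ of type $k$. There are constants $\tau,\delta_0,C>0$ and a
smooth cost $c_0$ such that the following hold for $0<\delta\le\delta_0$.
\begin{itemize}
\item[(i)] Every hereditary class contains a plan $\pi$ with
\[
 \frac1{|\pi|}\int|y-T_u(x)|\,d\pi\ \ge\ C^{-1}\delta^{k+3}
 \qquad\text{for all }u\in\cP_{\delta,\tau}.
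\]
\item[(ii)] For every $c_0$-optimal plan $\pi$ there is $u\in\cP_{\delta,\tau}$
with $u(x_0)=-\varphi(x_0,y_0,s_0)$ and
\[
 |y-T_u(x)|\le C\delta^{k+3}\qquad\text{for $\pi$-almost every }(x,y).
\]
\end{itemize}
\end{theorem}

A cost in (i) may be discontinuous and may depend on $\delta$ in any way. The
potential, including its height within the fixed interval, may be chosen after
the plan is known. In \S\ref{s6} we find that a near field reflector has type
$0$ in general position. Reflectors and refractors on the axis of a flat screen
have type $2$.

We next ask when the problem has a variational principle of Kantorovich's kind.
For this question we use a global hypothesis, which combines \eqref{nd} with
assumptions from \cite{L}.
\begin{itemize}
\item[($H$)] $\varphi$ is smooth near $\overline U\times\overline V\times\R$,
and on this set it satisfies \eqref{nd} and $\varphi_s\ge\theta_0>0$. For each
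$x\in U$, the map $(y,s)\mapsto(\varphi_x,\varphi)$ is injective on
$\overline V\times\R$.
\end{itemize}
Let $K$ be the set of \emph{dual pairs}
$(u,v)\in C(\overline U)\times C(\overline V)$, in which each function is the
largest that \eqref{con} permits, given the other. By ($H$), equality in
\eqref{con} determines $T_u(x)$ wherever $u$ is differentiable, hence almost
everywhere. The pair is a \emph{solution} for $(f,g)$ if
$(T_u)_\#(f\,dx)=g\,dy$.

\begin{definition}
A \emph{linear variational principle} on $K'\subset K$ is a functional
\begin{equation}\label{lin}
 J(u;f,g)=\int_UA_u(x)f(x)\,dx+\int_VB_u(y)g(y)\,dy
\end{equation}
whose global maximisers over $K'$ are exactly the solutions in $K'$, for all
bounded probability densities $f,g$. Here $A_u\in L^1(U)$ and $B_u\in L^1(V)$
are independent of $f,g$.
\end{definition}

Linearity refers only to the densities. The dependence of $A_u,B_u$ on the pair
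may be nonlinear, nonlocal and discontinuous.

\begin{theorem}\label{t2}
Let $n\ge2$ and assume {\rm($H$)}. The following are equivalent.
\begin{itemize}
\item[(a)] There is a linear variational principle on $K$.
\item[(b)] $\cR\equiv0$ in $U\times V\times\R$.
\item[(c)] A change of heights by diffeomorphisms of $\R$ turns $\varphi$ into
$s-c(x,y)$.
\end{itemize}
Moreover, if $\cR\ne0$ at $(x_0,y_0,s_0)\in U\times V\times\R$, there is no
linear variational principle on any $K'\subset K$ that contains all pairs with
$u(x_0)=-\varphi(x_0,y_0,s_0)$.
\end{theorem}

The functional proposed in \cite{L}, following \cite{L2}, has the form
\eqref{lin}, and it is asserted there that it has maximisers and that these are
solutions. We show in \S\ref{ss61} that this assertion is incorrect. Theorem
\ref{t2} determines when another functional of that form can characterise the
solutions as its global maximisers.

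The closest earlier result is Mingazov's \cite[Corollary 7.3]{M}. For $n=2$ he
proves that $\cR=0$ is necessary for the mappings $T_u$ to coincide exactly
with the optimal mappings of some cost, and he checks that this fails in
several near field problems. Graf and Oliker \cite{GO} had shown by an example
that a near field reflector need not optimise one particular functional. In
optical design it is also known that transport maps generally need correction
outside the paraxial regime \cite{DHM}. What we add is the sharp size of the
unavoidable error, in every dimension $n\ge2$ and for all hereditary classes,
and the exclusion of all functionals \eqref{lin} at once.

In \S\ref{s2} we put the constraint in a normal form. The two halves of Theorem
\ref{t1} are proved in \S\ref{s3} and \S\ref{s4}, and Theorem \ref{t2} in
\S\ref{s5}. The optical examples, including a sharp bound in the far field
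limit, are in \S\ref{s6}.

\section{Normal form}\label{s2}

Under \eqref{gauge} we have
$\hat\varphi_y/\hat\varphi_s=(\varphi_y/\varphi_s+\beta_y)/\beta_s$. Hence, at
corresponding points,
\begin{equation}\label{cov}
 \hat E=\alpha_tE,\qquad \hat\cR=\beta_s\cR .
\end{equation}
A linear change of $y$ conjugates $\cR$ by a constant matrix. Neither operation
alters the type. We take $x_0=y_0=0$ and write $r=|x|+|y|$.

\begin{lemma}\label{nf}
Let $\varphi$ have type $k$ at $(0,0,s_0)$. After a change of heights that
makes $s_0=0$, and a linear change of $y$ that does not decrease lengths, we
have $\varphi_{xy}(0,0,0)=I$ and
\begin{gather}
 \varphi(0,y,s)=\varphi(x,0,s)=s,\label{axes}\\
 \varphi_s=1+\chi_{k+2}(x,y,s)+O(r^{k+3}).\label{tay}
\end{gather}
Here $\chi_{k+2}$ is a homogeneous polynomial of degree $k+2$ in $(x,y)$ with
coefficients smooth in $s$, and $\chi:=\chi_{k+2}(\cdot,\cdot,0)$ satisfies
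$(\chi_{xy})^\circ\not\equiv0$.
\end{lemma}

\begin{proof}
First let $\beta(y,\cdot)$ be the inverse of $\varphi(0,y,\cdot)$. For the
resulting constraint, let $\alpha(x,\cdot)$ be the inverse of
$\varphi(x,0,\cdot)$. This gives \eqref{axes}, and then
$E(0,0,s)=\varphi_{xy}(0,0,s)$. Condition \eqref{axes} survives the further
change
\begin{equation}\label{omega}
 \varphi\mapsto\omega\big(\varphi(x,y,\omega^{-1}(s))\big),\qquad\omega'>0,
\end{equation}
which multiplies $E(0,0,s)$ by $\omega'(s)$. If $k\ge1$, then $\cR(0,0,s)=0$,
so $E(0,0,s)$ is a positive multiple of a fixed matrix, and we choose $\omega$
to make it constant. For any $k$, an affine $\omega$ then gives $s_0=0$ and
$|E_0y|\ge|y|$, where $E_0=E(0,0,0)$. Take $E_0y$ as the new variable $y$.

Let $\chi_m$ be the part of degree $m$ in the Taylor series of $\varphi_s-1$ in
$(x,y)$. By \eqref{axes}, each of its monomials contains both an $x_i$ and a
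$y_j$. Suppose that $m\ge2$ and that the parts of lower degree vanish for all
small $s$. Then $\varphi_{xs}=O(r^{m-1})$ and $\varphi_y=O(r)$, together with
their $s$-derivatives. Therefore
\begin{equation}\label{lead}
 \cR=\big(E(0,0,s)^{-1}(\chi_m)_{xy}\big)^\circ+O(r^{m-1}).
\end{equation}

If $k\ge1$, then $E(0,0,s)\equiv I$, so $\chi_2=0$. If $3\le m<k+2$, then
inductively \eqref{lead} gives $(\chi_m)_{xy}=\ell I$, with $\ell$ homogeneous
of degree $m-2\ge1$. Given $i$, choose $j\ne i$. Then
$\ell_{x_i}=\partial_{x_j}(\chi_m)_{x_iy_j}=0$, and likewise $\ell_{y_i}=0$.
Thus $\ell=0$ and $\chi_m=0$. This proves \eqref{tay}. The last assertion
follows from \eqref{lead} with $m=k+2$ and $s=0$.
\end{proof}

We now divide $x$ and $y$ by $\delta$. The source ball becomes $B_1$, and the
target ball becomes a fixed centred ellipsoid $\Omega\supset B_1$. Define $G$
by
\[
 \varphi(\delta x,\delta y,s)=s+\delta^2G(x,y,s).
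\]
Given $\sigma>0$, Lemma \ref{nf} provides $\tau_1>0$ such that, for all small
$\delta$ and all $|s|\le\tau_1$,
\begin{equation}\label{model}
 \|G-x\cdot y\|_{C^3}\le\sigma,\qquad
 \|G_s-\gamma\chi\|_{C^2}\le\sigma\gamma,\qquad
 \delta\le\min\{\sigma,\tau_1\}.
\end{equation}
Here $\gamma=\delta^k$, and the norms are taken in
$(x,y)\in\overline B_1\times2\overline\Omega$.

In Lemma \ref{basic} and Propositions \ref{low} and \ref{up} we use only
\eqref{model}, with an arbitrary $\gamma\in(0,1]$, and the fact that $\chi$ is
a polynomial with $(\chi_{xy})^\circ\not\equiv0$. All constants there depend
only on $n,\Omega,\chi$, and $\sigma$ is sufficiently small in terms of these.
Put
\[
 \eps:=\gamma\delta^2\le\sigma .
\]
A \emph{rescaled potential} is a function
\begin{equation}\label{W}
 W(x)=\max_{(y,s)\in Z}\{\delta^{-2}s+G(x,y,s)\},\qquad x\in\overline B_1,
\end{equation}
with $Z\subset2\overline\Omega\times[-\tau_1,\tau_1]$ compact and nonempty. It
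is Lipschitz.

\begin{lemma}\label{basic}
If $W$ is differentiable at $x\in B_1$, the maximum in \eqref{W} is attained at
a unique point $(T(x),S(x))$, and $DW(x)=G_x(x,T(x),S(x))$. For all
$x'\in\overline B_1$ and $y\in\R^n$,
\begin{equation}\label{sub}
 W(x')\ge W(x)+y\cdot(x'-x)-2|y-T(x)|-C\sigma .
\end{equation}
\end{lemma}

\begin{proof}
Every maximiser $(y,s)$ satisfies $DW(x)=G_x(x,y,s)$. If $(y',s')$ is another,
comparing values and gradients gives
\[
 |s-s'|\le C\delta^2(|y-y'|+|s-s'|),\qquad
 |y-y'|\le C\sigma|y-y'|+C|s-s'| .
\]
So the two coincide. Finally $W(x')-W(x)\ge G(x',T,S)-G(x,T,S)$, and
\eqref{sub} follows from \eqref{model}.
\end{proof}

\section{Lower bound}\label{s3}

We construct two pairs of densities, each made of three blocks. The outer
blocks are common to both pairs, so a hereditary class contains plans for the
two pairs that agree on them. Because of the curvature, the plan on an outer
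block nearly determines the height of the potential there. The middle blocks,
however, force different gaps between the two heights.

\begin{proposition}\label{low}
There is $a>0$ such that every hereditary class $\cO$ on $B_1\times\Omega$
contains a plan $\pi$ with $\int|y-T(x)|\,d\pi\ge a\eps|\pi|$ for every
rescaled potential.
\end{proposition}

\begin{proof}
Let $a\in(0,1]$, and suppose that each $\pi\in\cO$ has a rescaled potential
with
\begin{equation}\label{contra}
 \int|y-T(x)|\,d\pi<a\eps|\pi|\le\sigma|\pi| .
\end{equation}

\emph{Step 1. The densities.} Let $\rho=10^{-4}$. The polynomial
$(\chi_{xy})^\circ$ is nonzero on a dense set. Choose two points
$(\xi_i,\eta_i)$, $i=1,2$, of this set, with $\xi_1,\eta_1\in B_\rho(-e_1/2)$
and $\xi_2,\eta_2\in B_\rho(e_1/2)$.

If $MA$ is symmetric for all symmetric $A$ near $I$, then $M$ is symmetric and
commutes with all symmetric matrices, so $M^\circ=0$. Hence there are symmetric
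matrices $A_i$ with $\frac12I\le A_i\le2I$ such that
$\chi_{xy}(\xi_i,\eta_i)A_i$ is not symmetric. Set
\begin{gather*}
 L_i(x)=\eta_i+A_i(x-\xi_i),\qquad X_i=B_\rho(\xi_i),\qquad Y_i=L_i(X_i)
 \qquad(i=1,2),\\
 X_0=\tilde Y_0=B_\rho(-e_1/4),\qquad Y_0=\tilde X_0=B_\rho(e_1/4).
\end{gather*}
Let $\mu_i,\nu_i,\tilde\mu_0,\tilde\nu_0$ be the uniform probability measures
on $X_i,Y_i,\tilde X_0,\tilde Y_0$. By ($O_1$), there are $\pi,\tilde\pi\in\cO$
with respective marginals
\[
 (\mu_1+\mu_0+\mu_2,\ \nu_1+\nu_0+\nu_2),\qquad
 (\mu_1+\tilde\mu_0+\mu_2,\ \nu_1+\tilde\nu_0+\nu_2).
\]
In each of the four marginals the blocks occur along $e_1$ in the order
$1,0,2$. Every point of a block is within $3\rho$ of its nominal centre
$\pm e_1/2$ or $\pm e_1/4$. Replacing points by nominal centres changes
$(x-x')\cdot(y-y')$ and $y\cdot(x'-x)$ by less than $1/200$.

\emph{Step 2. The plans respect the blocks.} Suppose that $\pi$ does not send
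each $X_i$ to $Y_i$, and let $i$ be the first index, in the order $1,0,2$, for
which this fails. Since all blocks have the same mass, $\pi$ charges both
$X_i\times Y_j$ and $X_l\times Y_i$ for some $j,l$ later than $i$. For $(x,y)$
in the first set and $(x',y')$ in the second,
\[
 (x-x')\cdot(y-y')\le-\tfrac1{16}+\tfrac1{200}.
\]
Let $\pi',\pi''$ be the restrictions of $\pi$ to these sets, each normalised to
mass one. By ($O_2$), $\pi'+\pi''\in\cO$, so it has a potential satisfying
\eqref{contra}. Add \eqref{sub} to the same inequality with $(x,y)$ and
$(x',y')$ interchanged, and integrate. This gives
\[
 \iint(x-x')\cdot(y-y')\,d\pi'(x,y)\,d\pi''(x',y')\ge-C\sigma,
\]
a contradiction. The same argument applies to $\tilde\pi$.

Thus $\pi=\pi_1+\pi_0+\pi_2$, where $\pi_i$ has marginals $\mu_i,\nu_i$, and
$\tilde\pi$ splits similarly. By ($O_2$), $\pi_1+\pi_2\in\cO$. By ($O_3$) we
may therefore assume that
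\[
 \tilde\pi=\pi_1+\tilde\pi_0+\pi_2 .
\]
Choose $W,\tilde W$ satisfying \eqref{contra} for $\pi,\tilde\pi$, with
maximisers $(T,S)$ and $(\tilde T,\tilde S)$. Put
\[
 w=\tilde W-W,\qquad h=|\tilde T-T|,\qquad m_i=\int w\,d\mu_i .
\]
Since the plans share $\pi_1$ and $\pi_2$,
\begin{equation}\label{h}
 \int h\,d\mu_i\le6a\eps\qquad(i=1,2).
\end{equation}

\emph{Step 3. The middle blocks separate $m_1$ from $m_2$.} Integrate
\eqref{sub} against $d\pi_1(x,y)\,d\mu_0(x')$ and against
$d\pi_0(x,y)\,d\mu_2(x')$, and add. We obtain
\[
 \int W\,d\mu_2-\int W\,d\mu_1\ge
 -\tfrac12\cdot\tfrac14+\tfrac14\cdot\tfrac34-\tfrac1{100}-C\sigma
 \ge\tfrac1{32}.
\]
For $\tilde W$, use $d\pi_2\,d\tilde\mu_0$ and $d\tilde\pi_0\,d\mu_1$ instead.
The same numbers give $\int\tilde W\,d\mu_1-\int\tilde W\,d\mu_2\ge\frac1{32}$.
Hence
\begin{equation}\label{gap}
 m_1-m_2\ge\tfrac1{16}.
\end{equation}

\emph{Step 4. On the outer blocks $T$ is nearly affine.} Fix $i\in\{1,2\}$ and
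put $x'=L_i^{-1}y$. Under $\pi_i$, both $x$ and $x'$ have law $\mu_i$. So
\eqref{sub} and \eqref{contra} give $\int y\cdot(x'-x)\,d\pi_i\le C\sigma$. Let
$q$ be a quadratic polynomial with $Dq=L_i$. Then
\[
 q(x)=q(x')+y\cdot(x-x')+\tfrac12A_i(x-x')\cdot(x-x').
\]
Integrating this identity yields $\int|x-x'|^2\,d\pi_i\le C\sigma$. Since
$|y-L_i(x)|\le2|x-x'|$, we conclude that
\begin{equation}\label{aff}
 \int|T-L_i|\,d\mu_i\le C\sqrt\sigma .
\end{equation}

\emph{Step 5. The curvature forces $m_i$ to be small.} By Lemma \ref{basic} and
\eqref{model}, almost everywhere
\begin{align*}
 \delta^2w&=\tilde S-S+\delta^2\big[G(x,\tilde T,\tilde S)-G(x,T,S)\big]
   =(\tilde S-S)(1+O(\sigma))+O(\delta^2h),\\
 Dw&=G_x(x,\tilde T,\tilde S)-G_x(x,T,S)
   =\gamma(\tilde S-S)\big(\chi_x(x,T)+O(\sigma)\big)+O(h).
\end{align*}
Eliminating $\tilde S-S$, we find
\begin{equation}\label{Dw}
 Dw=\eps\,w\,\big(\chi_x(x,T)+O(\sigma)\big)+O(h).
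\end{equation}
The Poincar\'e inequality on $X_i$ and \eqref{h} give
$\int|w-m_i|\,d\mu_i\le C\eps\int|w|\,d\mu_i+Ca\eps$. As $\eps\le\sigma$ is
small, it follows that
\begin{equation}\label{poin}
 \int|w-m_i|\,d\mu_i\le C\eps(|m_i|+a).
\end{equation}

The vector field $\Theta(x)=\chi_x(x,L_i(x))$ has derivative
$\chi_{xx}+\chi_{xy}A_i$, which is not symmetric at $\xi_i$. Choose $j,l$ with
$\partial_j\Theta_l\ne\partial_l\Theta_j$ there. For a suitable
$\psi\in C_c^\infty(X_i)$, the field $\zeta=\psi_{x_j}e_l-\psi_{x_l}e_j$
satisfies
\[
 \operatorname{div}\zeta=0,\qquad\int\zeta\cdot\Theta\,d\mu_i=1,
\]
and it depends only on $\chi$ and the choices in Step 1. Test \eqref{Dw} with
$\zeta$. By \eqref{h}, \eqref{aff} and \eqref{poin},
\[
 0=\int\zeta\cdot Dw\,d\mu_i=\eps\,m_i\big(1+O(\sqrt\sigma)\big)+O(a\eps).
\]
Therefore $|m_1|+|m_2|\le Ca$. For small $a$ this contradicts \eqref{gap}.
\end{proof}

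\section{Upper bound}\label{s4}

We use Kantorovich duality in the following form \cite[Theorem 5.10]{V}. Let
$F$ be continuous on a product of compact sets, and let $\mu,\nu$ have equal
mass. Then the maximum of $\int F\,d\pi$ over measures with marginals $\mu,\nu$
equals the minimum, over continuous $b$, of
\begin{equation}\label{dual}
 \int\max_y\{F(x,y)+b(y)\}\,d\mu(x)-\int b\,d\nu .
\end{equation}
For any optimal $\pi$ and $b$, the inner maximum is attained at $y$ for
$\pi$-almost every $(x,y)$. If $F$ is Lipschitz in $y$, some minimiser $b$ has
the same Lipschitz bound.

\begin{proposition}\label{up}
Let $\pi$ be a plan on $B_1\times\Omega$ that is optimal for the cost
$-G(x,y,0)$. There is a rescaled potential with $W(0)=0$, with
$|s|\le C\delta^2$ on $Z$, and with $|y-T(x)|\le C\eps$ for $\pi$-almost every
$(x,y)$.
\end{proposition}

\begin{proof}
By duality there is a function
$W_0(x)=\max_{y\in\overline\Omega}\{G(x,y,0)+b(y)\}$ with $W_0(0)=0$ such that
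$\pi$ is concentrated on the set $\Gamma$ of pairs $(x,y)$ attaining the
maximum. Every $x\in\overline B_1$ belongs to such a pair. We claim that
\[
 W(x):=W_0(x)+M\eps|x|^2
\]
is the required potential. The constant $M$ is fixed large, and then $\sigma$
is taken so small that $4M\sigma\le1$. Thus $\sup|W|+\sup|G|\le C_1$, with
$C_1$ independent of $M$.

Fix $(x,y)\in\Gamma$. The set
$D=\{|\tilde y-y|\le4M\eps,\ |\tilde s|\le C_1\delta^2\}$ lies in
$2\overline\Omega\times[-\tau_1,\tau_1]$. On $D$ consider the map
\[
 (\tilde y,\tilde s)\mapsto
 \Big(\tilde y-G_x(x,\tilde y,\tilde s)+G_x(x,y,0)+2M\eps x,\ \
 \delta^2\big[W(x)-G(x,\tilde y,\tilde s)\big]\Big).
\]
By \eqref{model}, its first component is within $(C\sigma M+C+2M)\eps\le4M\eps$
of $y$. So it maps $D$ to itself and has a fixed point, by Brouwer's theorem.
At this point
\[
 W(x)=\delta^{-2}\tilde s+G(x,\tilde y,\tilde s),
\]
and $x$ is a critical point of
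\[
 \Phi(z):=G(z,y,0)+M\eps|z|^2-G(z,\tilde y,\tilde s).
\]
Since $|G_{xxy}|\le C\sigma$ and $|G_{xxs}|\le C\gamma$, we have
$D^2\Phi\ge(2M-C\sigma M-C)\eps I\ge0$. Hence $\Phi(z)\ge\Phi(x)$ on
$\overline B_1$, and
\begin{align*}
 W(z)-W(x)&\ge G(z,y,0)-G(x,y,0)+M\eps(|z|^2-|x|^2)\\
 &\ge G(z,\tilde y,\tilde s)-G(x,\tilde y,\tilde s).
\end{align*}
Thus $\delta^{-2}\tilde s+G(\cdot,\tilde y,\tilde s)$ touches $W$ from below at
$x$. Let $Z$ be the closure of the set of all these fixed points. Then
\eqref{W} holds, and $T(x)=\tilde y$ wherever $W$ is differentiable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Fix $\sigma$ as required above, and then $\tau_1$ and $\delta_0$ so that
\eqref{model} holds with $\gamma=\delta^k$. The normalised height is a smooth
function of the original $(y,s)$ that vanishes at $(y_0,s_0)$. So, for small
$\tau$ and $\delta_0$, every $u\in\cP_{\delta,\tau}$ corresponds to a rescaled
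potential with the same mapping. After decreasing $\delta_0$ again, normalised
heights of size $C\delta^2$ correspond to original heights in
$[s_0-\tau,s_0+\tau]$. The condition $W(0)=0$ means
$u(x_0)=-\varphi(x_0,y_0,s_0)$.

Undoing the rescaling multiplies distances in $y$ by a factor comparable to
$\delta$, and $\delta\eps=\delta^{k+3}$. Thus (i) follows from Proposition
\ref{low}. Part (ii) follows from Proposition \ref{up}, with
$c_0=-\varphi(x,y,0)$ computed in the normal form of Lemma \ref{nf}.
\end{proof}

\section{Variational principles}\label{s5}

We show that a linear variational principle would produce a hereditary class
with no error at all. The first ingredient is the existence of solutions at a
prescribed height. Results of this kind are known \cite{NS,T}, and we include a
short proof of the version needed here.

\begin{lemma}\label{ex}
In the setting of Theorem \ref{t1}, let $\delta$ be sufficiently small. For any
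bounded densities $f,g$ of equal positive mass on $B_\delta(x_0)$ and
$B_\delta(y_0)$, there is $u\in\cP_{\delta,\tau}$ with
$u(x_0)=-\varphi(x_0,y_0,s_0)$ such that $T_u$ carries $f$ to $g$.
\end{lemma}

\begin{proof}
We work in the rescaled variables, where the data are measures $\mu,\nu$. Let
$\mathcal C$ be the compact convex set of $2$-Lipschitz functions $b$ on
$\overline\Omega$ with $b(0)=0$. For $b\in\mathcal C$, put
\[
 s_b=\delta^2(b-\max b),\qquad F_b(x,y)=G(x,y,s_b(y)).
\]
By \eqref{model}, $F_b$ is Lipschitz in $y$ with constant $1+C\sigma\le2$.
Hence the minimisers of \eqref{dual} for $F=F_b$ that lie in $\mathcal C$ form
a nonempty convex set $\Psi(b)$, and $\Psi$ has a closed graph. By the
Kakutani--Fan--Glicksberg theorem \cite{G}, some $b$ belongs to $\Psi(b)$.

Let $Z$ be the graph of $s_b$. By duality, a plan maximising $\int F_b\,d\pi$
is concentrated on the graph of the mapping $T$ associated with \eqref{W}. So
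$T_\#\mu=\nu$. Finally $|s_b|\le C\delta^2$, and $W(0)=0$ because $G(0,y,s)=0$.
\end{proof}

\begin{lemma}\label{uni}
If there is a linear variational principle on $K'$, then any two solutions in
$K'$ for the same bounded densities $(f,g)$ induce the same plan.
\end{lemma}

\begin{proof}
By homogeneity, the principle applies to bounded densities of any equal
positive mass. Let $u_1,u_2$ be solutions, and let $X\subset U$ be a Borel set
with $0<\int_Xf<\int_Uf$. Put $f'=f1_X$, and let $g'\le g$ be the density of
$(T_{u_1})_\#(f'dx)$. Then $u_1$ is a solution both for $(f',g')$ and for
$(f-f',g-g')$. Consequently
\[
 J(u_1;f',g')\ge J(u_2;f',g'),\qquad
 J(u_1;f-f',g-g')\ge J(u_2;f-f',g-g').
\]
The sum of these inequalities is an equality, since $u_1$ and $u_2$ both
maximise $J(\cdot\,;f,g)$. So $u_2$ is a maximiser for $(f',g')$, hence a
solution for these densities. Thus $T_{u_1}$ and $T_{u_2}$ carry $f1_X$ to the
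same density for every $X$, and the two plans agree on all rectangles.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
We begin with the last assertion, which contains (a)$\Rightarrow$(b). Suppose
that $\cR(x_0,y_0,s_0)\ne0$ and that $K'$ has a linear variational principle.
For small $\delta$, let $\cO$ consist of all plans on
$B_\delta(x_0)\times B_\delta(y_0)$ that are concentrated on the graph of $T_u$
for some $(u,v)\in K'$.

A potential $u$ from Lemma \ref{ex} extends to $\overline U$ by the formula
\eqref{pot}. Let $v$ be the largest function satisfying \eqref{con}. Then
$v(y)\ge s$ for $(y,s)\in Z$, so $(u,v)$ is a dual pair. It belongs to $K'$,
and its mapping on $B_\delta(x_0)$ is unchanged. This gives ($O_1$). Property
($O_2$) is immediate, and ($O_3$) holds because $\pi''=\pi'$ by Lemma
\ref{uni}. By the same lemma, each member of $\cO$ is the plan induced by a
potential from Lemma \ref{ex}. So $\cO$ is hereditary and has zero error,
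contrary to Theorem \ref{t1}(i).

(b)$\Rightarrow$(c). By ($H$), each $\varphi(x,y,\cdot)$ is a diffeomorphism of
$\R$. After translations that put $0$ in $U$ and in $V$, we can therefore
arrange \eqref{axes} globally. Let $P=\varphi_y/\varphi_s$. By \eqref{nd} the
vectors $P_{x_1},\dots,P_{x_n}$ are independent, and (b) says that
$P_{x_is}=\ell P_{x_i}$ for a smooth scalar function $\ell$.
Cross-differentiation gives $\ell_{x_j}P_{x_i}=\ell_{x_i}P_{x_j}$, so
$\ell=\ell(y,s)$. Since $P(0,y,s)=0$, we obtain $P_s=\ell P$.

The vector fields $\partial_{y_j}-P_j\partial_s$ annihilate $\varphi$. Their
commutators are multiples of $\partial_s$ that annihilate $\varphi$, and so
they vanish. That is,
\[
 \partial_{y_i}P_j-\partial_{y_j}P_i=P_i\,\partial_sP_j-P_j\,\partial_sP_i=0 .
\]
Differentiating in $s$ gives $\ell_{y_i}P_j=\ell_{y_j}P_i$. As $x$ varies, $P$
covers an open set. Hence $\ell=\ell(s)$.

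Apply \eqref{omega} with $\omega'=\exp(-\int\ell)$. This multiplies $P$ by
$\omega'$ and makes it independent of $s$. Differentiating
$\varphi_y=P\varphi_s$ in $s$ now shows that $\varphi_s$ is constant along each
level set of $\varphi(x,\cdot,\cdot)$. Such a level set is a graph over the
connected set $V$, and $\varphi_s=1$ at $y=0$. Therefore $\varphi=s-c(x,y)$,
and this extends to the closures by continuity. The interval $\omega(\R)$ is
invariant under translation by $c(x,y)$, which is not identically zero, so
$\omega(\R)=\R$.

(c)$\Rightarrow$(a). The change of heights maps $K$ bijectively onto the set of
dual pairs $(\hat u,\hat v)$ of $s-c(x,y)$, and it preserves the mappings. Take
$A_u=\hat u$ and $B_u=\hat v$. By Kantorovich duality, a pair is a maximiser if
and only if some measure with marginals $f,g$ is concentrated on
$\{\hat u+\hat v=c\}$. Over almost every $x$ this set is the single point
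$T_u(x)$. So the maximisers are exactly the solutions.
\end{proof}

\begin{remark}\label{local}
The first part of this proof is local. At any point of finite type, and for
small $\delta$, it shows that $\cP_{\delta,\tau}$ has no linear variational
principle for densities on $B_\delta(x_0)$ and $B_\delta(y_0)$. This does not
require ($H$), and so it applies to the optical constraints below.
\end{remark}

\section{Examples and applications}\label{s6}

\subsection{Optimal transportation and a perturbation}\label{ss61}

The functional of \cite{L} is
\[
 I(u,v)=\int_Uuf+\int_V\varphi(T^{-1}y,y,v(y))\,g(y)\,dy
       =\int_Uuf-\int_V(u\circ T^{-1})\,g ,
\]
where $T^{-1}y$ is the point $x\in\overline U$ giving equality in \eqref{con}.
It vanishes at every solution. Take $U=V=B_1$, $f=g=1/|B_1|$ and
$\varphi=s+x\cdot y$. The function $u=-|x|^2/4$ belongs to a dual pair with
$|T^{-1}y|=\min\{1,2|y|\}$, and
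\[
 I(u,v)=\frac1{4|B_1|}\int_{B_1}\big(\min\{1,4|y|^2\}-|y|^2\big)\,dy>0 .
\]
So no solution maximises $I$, and Theorem 1.1 and Lemma 2.1 of \cite{L} cannot
both hold. The first variation computed there omits the dependence of $T^{-1}$
on the pair.

In this example Kantorovich's functional can be used instead. Now consider, on
the same domains,
\[
 \varphi=s+x\cdot y+\tfrac12x_1y_2\sin s .
\]
Here $\varphi_s\ge\frac12$ and $\det E=1/\varphi_s$. The pair
$(\varphi_x,\varphi)$ determines $s=\varphi-x\cdot\varphi_x$, and then $y$.
Thus ($H$) holds. Since $\cR(0,0,0)=\frac12e_1\otimes e_2$, there is no linear
variational principle on $K$.

\subsection{Near field reflector and refractor problems}\label{ss62}

Let the incident ray labelled by $x$ be $P(x,t)=(x,t)$ for a parallel source,
or $P(x,t)=tX(x)$, $t>0$, for a point source, where $X(x)$ is a chart of
$\mathbb S^n$. In both cases $X:=P_t$ is the direction of the ray. Let $Y(y)$
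parametrise a smooth hypersurface in $\R^{n+1}$, the screen, and put
\[
 d=|Y-P|>0,\qquad N=\frac{Y-P}{d},\qquad m=X\cdot N .
\]
The surfaces that focus the source at $Y$ are those of constant optical path,
\begin{equation}\label{path}
 t+\kappa d=p .
\end{equation}
Here $\kappa=1$ for reflection, and $\kappa\ne1$ is the ratio of the refractive
indices for refraction. These are the ellipsoids, paraboloids and Cartesian
ovals of \cite[\S\S5.2--5.5]{L}. We assume that, for the central ray,
\begin{equation}\label{trans}
 \kappa m\ne1,\qquad m\ne\kappa,\qquad N\text{ is not tangent to the screen}.
\end{equation}
Then \eqref{path} can be solved as $t=-\varphi(x,y,s)$, where $s=\pm p$ and
$\varphi_s>0$.

\begin{lemma}\label{opt}
Under \eqref{trans}, condition \eqref{nd} holds, and locally $|\cR|$ is
comparable to $|q|\,|H^\top|$. Here $q$ is the component of $Y-P$ orthogonal to
$X$, and $H^\top$ is the component tangent to the screen of
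\[
 H=(1-\kappa^2)X+(\kappa-2m+\kappa m^2)N .
\]
\end{lemma}

\begin{proof}
By \eqref{path}, $(\varphi_y/\varphi_s)\cdot\dot y=\mp\kappa N\cdot\eta$, where
$\eta=Y_y\dot y$. Vary $x$ with $(y,s)$ fixed. Then $\dot P=\xi+\dot tX$, with
$\xi=P_x\dot x\perp X$, and
\[
 \dot t=\kappa N\cdot\dot P=\frac{\kappa\,N\cdot\xi}{1-\kappa m},\qquad
 \dot N=-\frac{\dot P-(N\cdot\dot P)N}{d}.
\]
By the formula for $E$ in \eqref{nd}, the form $\dot x\cdot E\dot y$ is a
nonzero multiple of
\[
 \cB(\xi,\eta)=\dot P\cdot\eta-(N\cdot\dot P)(N\cdot\eta)
 =\xi\cdot\eta+(\xi\cdot q)(Q\cdot\eta),\qquad
 Q=\frac{\kappa X-N}{d(1-\kappa m)} .
\]
The vector $\dot P$ ranges over $(X-\kappa N)^\perp$. By \eqref{trans}, this
hyperplane and the tangent plane of the screen both project isomorphically onto
$N^\perp$. So $\cB$ is nondegenerate.

For fixed $(x,y)$, the vector $q$ is independent of $t$, and so is $P_x$ up to
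a scalar factor. Hence $\cR=t_s(\cB^{-1}\cB_t)^\circ$. From $d_t=-m$,
$(dm)_t=-1$ and $N_t=(mN-X)/d$, we obtain
\begin{equation}\label{Bt}
 \cB_t(\xi,\eta)=(\xi\cdot q)(Q_t\cdot\eta)
 =\frac{(\xi\cdot q)(H\cdot\eta)}{d^2(1-\kappa m)^2}.
\end{equation}
This form has rank at most one. For a matrix $M$ of rank at most one,
$(1-\frac1n)|M|^2\le|M^\circ|^2\le|M|^2$, which proves the lemma.
\end{proof}

\begin{corollary}\label{c1}
Let $n\ge2$, let the source be parallel or a point, and assume \eqref{trans}.
\begin{itemize}
\item[(i)] If $q\ne0$ and $H^\top\ne0$ for the central ray, the error in
Theorem \ref{t1} is of exact order $\delta^3$. For a reflector, this means that
the central ray is neither sent straight back nor normal to the screen.
\item[(ii)] If the screen is a hyperplane normal to the central ray, and this
ray is reflected straight back or refracted without deflection, the error is of
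exact order $\delta^5$.
\end{itemize}
\end{corollary}

\begin{proof}
In (i) the type is $0$ by Lemma \ref{opt}, and $H=(1-m)^2N$ when $\kappa=1$. In
(ii), both $q$ and $H^\top$ vanish at $(x_0,y_0)$ for all nearby $t$, so
$\cR=O(|x-x_0|^2+|y-y_0|^2)$. At $x=x_0$ we have $|q|=|Y(y)-Y(y_0)|$ and
\[
 |H^\top|=|\kappa-2m+\kappa m^2|\,|q|/d .
\]
On the central ray the coefficient is $4$ for a reflector and $2|\kappa-1|$ for
a refractor. So the type is $2$.
\end{proof}

\subsection{Far field limit}\label{ss63}

Consider a reflector with a point source and the dilated screen
$Y=L\,\Sigma(y)$, and put $\lambda=1/L$. Write \eqref{path} as
$t+d=|Y|+e^{-s}$, and solve it as $\log t=-\varphi^\lambda(x,y,s)$. This gives
\[
 \varphi^\lambda=s+\log\frac{|\Sigma|-X\cdot\Sigma+\lambda e^{-s}}
 {|\Sigma|+\lambda e^{-s}/2}.
\]
At $\lambda=0$ we recover the far field problem, which is optimal
transportation with the cost $-\log(1-X\cdot\Sigma/|\Sigma|)$ \cite{GlO,W}. The
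next result shows that adapting the cost to $L$ cannot give an error $o(1/L)$
in the angular variable $y$.

\begin{corollary}\label{c2}
Let $n\ge2$ and fix $s_0$. Suppose that the vector $\Sigma(y_0)$ is not
parallel to $X(x_0)$, and is neither tangent nor normal to the screen at $y_0$.
Then, for all large $L$, both parts of Theorem \ref{t1} hold for
$\varphi^\lambda$ with $\delta^3/L$ in place of $\delta^{k+3}$. The cost $c_0$
depends on $L$, but $\tau,\delta_0,C$ do not.
\end{corollary}

\begin{proof}
For $\kappa=1$, \eqref{Bt} reads $\cB_t=(\xi\cdot N)(N\cdot\eta)/d$. As
$L\to\infty$, we have $N\to\Sigma/|\Sigma|$ and $d/L\to|\Sigma|$, the form
$\cB$ has a nondegenerate limit, and $t_s$ has a nonzero limit. By the
hypotheses, $|\cR|\ge\lambda/C$ at $(x_0,y_0,s_0)$.

Arrange \eqref{axes} and $s_0=0$ for each $\lambda$, using the slope of
$\omega$ and the linear change of $y$ that belong to $\lambda=0$. These changes
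are smooth in $\lambda$, and they give $\varphi^0_s\equiv1$. Hence
$\varphi^\lambda_s=1+\lambda\psi$, where $\psi(x,y,s,\lambda)$ is smooth and
vanishes when $x=0$ or $y=0$.

Let $\chi=x\cdot\psi_{xy}(0)\,y$. At the origin
$\cR=\lambda(\chi_{xy})^\circ+O(\lambda^2)$, so $(\chi_{xy})^\circ\ne0$. By
Taylor's formula, \eqref{model} holds with $\gamma=\lambda$ once $\tau_1$,
$\delta$ and $\lambda$ are small. The proof of Theorem \ref{t1} now applies,
with $\delta\eps=\delta^3/L$.
\end{proof}

\begin{remark}
Two of our restrictions cannot be dropped. The cost in Theorem \ref{t1}(i) must
be independent of the densities, since a solution $(u,v)$ induces an optimal
plan for the cost $-\varphi(x,y,v(y))$. Linearity is needed in Theorem
\ref{t2}, since $-\|(T_u)_\#(f\,dx)-g\,dy\|^2_{H^{-n}(\R^n)}$ is quadratic in
$(f,g)$ and is maximised exactly by the solutions whenever one exists. On the
other hand, the densities in \S\ref{s3} have disconnected supports. We do not
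know whether the lower bound persists for arbitrary costs if the rescaled
densities are required to be uniformly smooth and uniformly positive.
\end{remark}

\end{document}
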